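# Heterogeneous Label Shift without Parallel Instances: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

To transfer a classifier across modalities under label shift, one commonly matches the distribution of encoded target data to a class-reweighted distribution of encoded source data. This matching is necessary for aligning the classes, but it is regarded as insufficient, so paired samples are added. We determine when it is sufficient. Suppose that both modalities are unknown, possibly non-invertible functions of a $d$-dimensional state whose class densities are generic with Hölder regularity $\alpha$. The problem has a sharp threshold at encoder smoothness

$$\beta^*=\max\Big\{d,\ \alpha+\frac{d+1}{2}\Big\}.$$

Above $\beta^*$, a function is determined by its distribution. Matching marginals then forces the two encoders to agree on every instance and, unless they are constant, forces the importance weights to be correct. Below $\beta^*$, exactly matched encoders can be arbitrarily wrong, and unpaired data identify neither the weights nor the classifier. For sufficiently smooth problems we also prove a stability inequality and identifiability for ReLU encoders of every size. The inequality yields a target risk bound without any target-label term, with a transfer rate that approaches $n^{-1/2}$ as smoothness grows.

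## 1. Introduction

A classifier trained on one modality is often needed on another, where labels are missing and the classes occur in different proportions. Xu et al. (2025) call this problem Heterogeneous Label Shift (HLS). They ask for two encoders under which each class has the same distribution in both domains, a property named Heterogeneous Feature Alignment (HFA). Since HFA involves target labels, their algorithm follows Tachet des Combes et al. (2020) and enforces a necessary condition: the encoded target marginal must equal a reweighted encoded source marginal.

Three obstacles separate this condition from a guarantee. (1) The converse in those works bounds the failure of HFA by the target error, which is the quantity one wants to control. (2) The weights are identified assuming HFA, while the alignment objective assumes correct weights. (3) Perfectly matched marginals can come with swapped classes (Zhao et al., 2019). To prevent such swaps, Xu et al. add parallel instances, that is, objects observed in both modalities.

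We show that all three obstacles disappear when the data are generic and the encoders are sufficiently smoother than the densities. The mechanism is a count. At resolution $h$, the law of a scalar encoder carries about $1/h$ independent fluctuations inherited from the density. A $C^\beta$ encoder has only about $h^{-d/\beta}$ degrees of freedom with which to imitate them. It can also try to imitate them by reparametrizing its output, but such a reparametrization has only $\alpha+(d+1)/2$ derivatives. When both options fail, the only encoder with a given law is the original one.

Our contributions are as follows.

- We find the exact smoothness threshold above which reweighted marginal alignment implies HFA, correct weights, and agreement on all parallel instances. Neither the modalities nor the encoders need to be linear, invertible or isometric. Below the threshold we prove a matching impossibility result.
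- We prove a stability inequality whose exponent tends to one with the smoothness. We also prove identifiability simultaneously for all ReLU networks.
- We derive a finite-sample target risk bound and a learning rule that use no target labels and no parallel instances.

## 2. Related Works

**Label shift and invariant representations.** The bounds of Ben-David et al. (2010), Zhao et al. (2019), Tachet des Combes et al. (2020) and Xu et al. (2025) each contain a term that depends on target labels. Existing sufficient conditions for conditional alignment assume that the encoded classes already occupy common disjoint regions (Tachet des Combes et al., 2020, Theorem 3.3), satisfy a linear independence condition (Zhang et al., 2013; Gong et al., 2016), or are correctly paired by optimal transport (Rakotomamonjy et al., 2022). We assume nothing about the position of the encoded classes.

**Identifiability of unpaired alignment.** Measure-preserving maps obstruct nonlinear alignment (Moriakov et al., 2020). In dimension at least two, a positive Hölder density has many such maps that are one derivative smoother than itself (Dacorogna & Moser, 1990). Galanti et al. (2018) hypothesized that low-complexity maps escape this obstruction. Positive results cover linear maps (Gulrajani & Hashimoto, 2022; Timilsina et al., 2024) or use several pairs of distributions (Shrestha & Fu, 2024; Botvinick-Greenhouse & Yang, 2026). Closest in spirit, Syrota et al. (2026) show that one generic density identifies an alignment among isometries, which form a compact Lie group, and prove consistency without a rate. We obtain identifiability from one pair of distributions, under unknown label shift, over entire Hölder spaces of non-invertible maps.

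**Mathematical antecedents.** Our notion of genericity follows prevalence (Hunt et al., 1992), and weighing covering numbers against anti-concentration is the method of prevalent embedding theorems (Hunt & Kaloshin, 1999). Burago & Kleiner (1998) and McMullen (1998) showed that rough densities can obstruct regular transport. Anderes & Chatterjee (2009) recovered a deformation from one realization of a rough random field. The gain of $(d-1)/2$ derivatives under projection to a line is familiar from projection theorems (Peres & Schlag, 2000). Our construction for $\beta<d$ builds on the example of Whitney (1935).

## 3. Problem Setting and Concepts

### 3.1. Problem Setting

Let $\Omega=[0,1]^d$, let $\mathcal Y=\{1,\dots,k\}$, and let $\Delta_k$ be the probability simplex. An object of class $y$ has a latent state $Z\in\Omega$ with density $p_y$. For $v\in\mathbb R^k$ write $p_v=\sum_y v_yp_y$. The two modalities are

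$$X_s=\phi_s(Z)\in\mathbb R^{d_s},\qquad X_t=\phi_t(Z)\in\mathbb R^{d_t}.$$

The *sensors* $\phi_s,\phi_t$ need not be injective, so $Z$ may contain information visible in only one modality.

*Problem 1 (HLS without parallel instances).* The learner receives $n_y\ge1$ source samples from each class $y$, and $n_t$ unlabeled target samples whose class proportions are $q^*\in\Delta_k$. All samples are independent. The densities, the sensors and $q^*$ are unknown. The aim is to estimate $q^*$ and to classify target data.

Choosing importance weights is the same as choosing a candidate $q\in\Delta_k$, through $\mathbf w(y)=q_y/\mathcal P_s(Y=y)$.

| Notation | Definition |
|---|---|
| $F_\#p$ | image of the measure $p\,dz$ under $F$ |
| $W_1$ | Wasserstein-1 distance |
| $C^\beta$ | functions on $\Omega$ with $m=\lceil\beta\rceil-1$ derivatives, those of order $m$ being $(\beta-m)$-Hölder |
| $\mathcal B^\beta_L$ | functions in $C^\beta$ whose derivatives of orders $0,\dots,m$ and Hölder constants are bounded by $L$ |
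| $\operatorname{osc}F$ | $\max F-\min F$ |
| $\mathcal D_j$, $z_Q$ | closed dyadic cubes of side $2^{-j}$, lower corner of $Q$ |

*Table 1.* Main notation.

### 3.2. Concepts

● *Alignment.* Encoders $\mathbf T_s,\mathbf T_t$ into a common space act on the latent state through $F=\mathbf T_s\circ\phi_s$ and $G=\mathbf T_t\circ\phi_t$. The smoothness of an encoder always refers to this composite.

**Definition 3.1** (Levels of Alignment)**.** The encoders satisfy *instance alignment* if $F=G$, *HFA* if $F_\#p_y=G_\#p_y$ for all $y$, and *marginal alignment at $q$* if $F_\#p_q=G_\#p_{q^*}$.

Instance alignment says that every parallel instance $(\phi_s(z),\phi_t(z))$ receives a single code. It implies HFA, which implies marginal alignment at $q^*$. We study the reverse implications.

**Definition 3.2** (Rigidity)**.** A class $\mathcal F$ of real functions on $\Omega$ is *rigid* if, for all $F,G\in\mathcal F$ and all $q,q'\in\Delta_k$,

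$$F_\#p_q=G_\#p_{q'}\quad\Longrightarrow\quad F=G,\ \text{ and }\ q=q'\text{ unless $F$ is constant.}$$

Rigidity applies to vector-valued encoders one coordinate at a time, so only one-dimensional marginals need to be matched.

● *Generic densities.* Special densities, such as the uniform one, have smooth symmetries. We remove such coincidences by an arbitrarily small random perturbation. Fix $\rho\in C_c^\infty((0,1)^d)$ with $\rho\ge0$ and $\int\rho=1$. For $Q\in\mathcal D_j$ put $\psi_{Q,i}(z)=(\partial_i\rho)(2^j(z-z_Q))$.

**Definition 3.3** (Generic Class Densities)**.** Let $b_1,\dots,b_k$ be any probability densities on $\Omega$ that are bounded above and away from zero, and let $\alpha>0$. Set

$$p_y=b_y+\tau\sum_{j\ge0}2^{-j\alpha}\sum_{Q\in\mathcal D_j}\sum_{i=1}^d\xi_{y,Q,i}\,\psi_{Q,i}.\tag{1}$$

The variables $\xi_{y,Q,i}$ are independent and uniform on $[-1,1]$, and $\tau>0$ is any number small enough that $p_y\ge b_y/2$ always holds.

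The perturbation integrates to zero and has $C^{\alpha'}$ norm $O(\tau)$ for every $\alpha'<\alpha$. The exponent $\alpha$ may be as large as desired. "Almost surely" refers to the draw of (1). The exceptional null sets below do not depend on $F,G,q,q'$, so sensors, encoders and weights may all be chosen after seeing the densities.

## 4. Theoretical Analysis of Marginal Alignment

All proofs are given in Appendix A.

### 4.1. The Threshold Theorem

**Theorem 4.1** (Sharp Threshold)**.** *Let $b_1,\dots,b_k\in C^\infty(\Omega)$ and $\beta^*=\max\{d,\alpha+(d+1)/2\}$. Almost surely, both of the following hold.*

*(a) For every $\beta>\beta^*$, the space $C^\beta$ is rigid.*

*(b) Let $0<\beta<\beta^*$, $q,q'\in\Delta_k$ and $\epsilon>0$. Let $f,g:\Omega\to[0,1]$ be any measurable functions with $f_\#p_q=g_\#p_{q'}$. Then there are $F,G\in C^\beta$ with*

$$F_\#p_q=G_\#p_{q'},\qquad \|F-f\|_{L^1}+\|G-g\|_{L^1}<\epsilon.$$

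Part (a) is a converse to the necessary condition of Xu et al. (2025, Lemma 4.4). For nonconstant encoders the three levels of Definition 3.1 coincide, and alignment is possible only at the true weights. In particular, the loss on parallel instances vanishes without being optimized. Already for $k=1$, part (a) says that $F\mapsto\operatorname{Law}(F(Z))$ is injective on $C^\beta$.

Part (b) says that below the threshold, smoothness excludes essentially no spurious solution. This limits every learner, including those that do not use alignment.

**Corollary 4.2.** *In the setting of Theorem 4.1(b), the following hold even if the learner knows $p_1,\dots,p_k$ and $\phi_s$.*

*(i) For any $q,q'\in\Delta_k$ there are two problems with nonconstant $C^\beta$ target sensors, target proportions $q$ and $q'$, and identically distributed data.*

*(ii) Let $k=2$ and $q^*=(\frac12,\frac12)$. Suppose some rule on $\Omega$ predicts each class with probability $\frac12$ and has error $e$. Then there are two $C^\beta$ target sensors, each with Bayes error at most $e+\epsilon$, such that every learner has expected error at least $\frac12-e-\epsilon$ for one of them, at every sample size.*

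### 4.2. Stability of Alignment

Training matches distributions only approximately. The next theorem converts a small discrepancy into small pointwise and weight errors. It needs no smoothness of the base densities.

**Theorem 4.3** (Stability)**.** *Let $\beta>d(\alpha+d)$ and*

$$0<\theta<\theta_\beta:=\frac{\beta-1}{\beta+\alpha+d}\Big(1-\frac{d(\alpha+d)}{\beta}\Big).$$

*There is a random constant $K$, with all moments finite, such that almost surely, for all $L>0$, $F,G\in\mathcal B_L^\beta$ and $q,q'\in\Delta_k$,*

$$\|F-G\|_\infty+\operatorname{osc}(F)\,\|q-q'\|_1\le K L^{1-\theta}\,W_1(F_\#p_q,G_\#p_{q'})^{\theta}.\tag{2}$$

The distance $W_1$ is always at most the left side of (2), and $\theta_\beta\to1$ as $\beta\to\infty$. For very smooth encoders, the distance between laws and the distance between functions are therefore equivalent up to an arbitrarily small loss in the exponent.

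The inequality also tolerates misspecification. If the actual class distributions in each domain are within $W_1$ distance $\epsilon$ of the $p_y$, then (2) holds with $2\sqrt d\,L\epsilon$ added to the actual discrepancy.

### 4.3. ReLU Encoders

ReLU networks are not smooth, but small metric entropy can take the place of smoothness.

**Theorem 4.4.** *Let $\kappa<1/(\alpha+d)$. Let $\mathcal F$ be a fixed countable union of classes of Lipschitz functions, each of which has sup-norm $\eta$-nets of log-cardinality $O(\eta^{-\kappa})$. Then $\mathcal F$ is almost surely rigid.*

*In particular, let $\beta>d(\alpha+d)$. The class of all composites $\mathbf T\circ\phi$, where $\phi$ is a $C^\beta$ sensor of any output dimension and $\mathbf T$ is a ReLU network of any size, is almost surely rigid.*

## 5. Learning without Parallel Instances

### 5.1. Generalization Bound

Fix $\beta,\theta,K$ as in Theorem 4.3. Consider a family of encoder pairs with values in $\mathbb R^r$, such that every coordinate of every composite lies in $\mathcal B_L^\beta$. Let $\mathcal H$ be a class of predictors for which $\ell(\mathbf h(\cdot),y)$ takes values in $[0,1]$ and is $\Lambda$-Lipschitz in the sup norm of $\mathbb R^r$.

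Let $\hat P_y$ and $\hat P_t$ be the empirical distributions of source class $y$ and of the target sample. Define

$$\hat D=\max_{i\le r}W_1\Big(\sum_yq_y(\mathbf T_{s,i})_\#\hat P_y,\ (\mathbf T_{t,i})_\#\hat P_t\Big),\qquad \hat R_s(q,\mathbf h\circ\mathbf T_s)=\sum_yq_y\int\ell(\mathbf h\circ\mathbf T_s,y)\,d\hat P_y.$$

Let $\hat o$ be the largest range of a coordinate of $\mathbf T_s$ over the source sample, and let $R_t$ be the target risk. Let $\mathfrak R$ be the maximum over $y$ of the Rademacher complexity of $\{\ell(\mathbf h\circ\mathbf T_s,y)\}$ on $n_y$ samples from class $y$. Put $n=\min\{n_t,n_1,\dots,n_k\}$.

**Theorem 5.1.** *Let $\varepsilon_n=CL\sqrt{\log(4k/\delta)/n}$ for a suitable $C=C(\beta,d)$, and let $\mathcal E=KL^{1-\theta}(\hat D+\varepsilon_n)^\theta$. With probability at least $1-\delta$ over the samples, simultaneously for all encoder pairs, all $q$ and all $\mathbf h$,*

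$$\sup_{z\in\Omega}\|\mathbf T_s(\phi_s(z))-\mathbf T_t(\phi_t(z))\|_\infty\le\mathcal E,\qquad \|q-q^*\|_1\le\mathcal E/\hat o,$$

$$\big|R_t(\mathbf h\circ\mathbf T_t)-\hat R_s(q,\mathbf h\circ\mathbf T_s)\big|\le\Big(\Lambda+\frac1{\hat o}\Big)\mathcal E+2\mathfrak R+\sqrt{\frac{\log(4k/\delta)}{2n}}.\tag{3}$$

The decomposition of Xu et al. (2025, Theorem 4.3) contains a conditional error gap and a weight error, neither of which can be observed. In (3), both are controlled by the training discrepancy $\hat D$. The constant $K$ does not depend on the sensors, the encoders or the label shift.

### 5.2. A Learning Rule

Fix $o_0>0$ to exclude collapsed encoders, and solve

$$\min_{\mathbf T_s,\mathbf T_t,q,\mathbf h}\hat R_s(q,\mathbf h\circ\mathbf T_s)\quad\text{s.t.}\quad \hat D\le\varepsilon_n,\quad \hat o\ge o_0.\tag{4}$$

This rule does not require knowledge of $K$, $\alpha$ or $\tau$.

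**Corollary 5.2.** *Suppose the family contains a pair $(\mathbf T_s^*,\mathbf T_t^*)$ that satisfies HFA and has $\hat o\ge o_0$. For fixed $\delta$, with probability at least $1-\delta$, every solution of (4) satisfies*

$$\|\hat q-q^*\|_1=O(n^{-\theta/2}),\qquad R_t(\hat{\mathbf h}\circ\hat{\mathbf T}_t)\le\inf_{\mathbf h\in\mathcal H}R_t(\mathbf h\circ\mathbf T_t^*)+4\mathfrak R+O(n^{-\theta/2}).$$

Even with labeled target data, $q^*$ cannot be estimated faster than $n_t^{-1/2}$. The exponent in Corollary 5.2 is thus optimal in the limit $\beta\to\infty$.

## 6. Conclusion

For generic data, whether reweighted marginal alignment solves HLS is decided by the smoothness of the encoders relative to $\max\{d,\alpha+(d+1)/2\}$. Above this value parallel instances are not needed for identification, and below it unpaired data do not suffice.

The critical case $\beta=\beta^*$ remains open, and we do not claim that the range or the exponent in Theorem 4.3 is optimal. The constant $K$ can be large when $d$ is large or $\tau$ is small, and (4) is not convex, so parallel instances may still help in practice. Finally, connectedness of the support matters: an encoder can collapse separated clusters to points and then permute them.

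# A. Omitted Proofs

## A.1. Standard Tools

Constants $c,C>0$ may depend on the fixed parameters, but not on the scale, on $\xi$, or on the particular function in a class. We use the following facts.

**(T1)** (Kolmogorov & Tikhomirov, 1959.) Every subset of $\mathcal B_L^\beta$ has a sup-norm $\eta$-net, consisting of its own elements, of log-cardinality at most $C\eta^{-d/\beta}$.

**(T2)** (Convex concentration; Talagrand, 1996.) Let $H$ be a Hilbert–Schmidt operator from $\ell^2$ to a Hilbert space, $x$ a fixed vector, and $\xi$ a sequence of independent uniform variables on $[-1,1]$. Then $V=\|x+H\xi\|$ satisfies $\mathbb EV^2=\|x\|^2+\frac13\|H\|_{HS}^2$ and, with an absolute constant $C$,

$$\mathbb P\big(|V-(\mathbb EV^2)^{1/2}|>Cu\|H\|_{op}\big)\le e^{-u^2}\qquad(u\ge1).$$

**(T3)** (Morse, 1939.) The critical values of an $m$ times continuously differentiable real function on an open subset of $\mathbb R^m$ form a null set. A polynomial has finitely many critical values.

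**(T4)** For measures of equal mass on $\mathbb R$, $W_1$ equals the supremum of the difference of integrals over 1-Lipschitz functions. It also equals the $L^1$ distance between quantile functions, and it is attained by the monotone coupling.

## A.2. Proof of Theorem 4.1(a)

Put $\gamma=\alpha+(d-1)/2$, so that $\beta^*=\max\{d,\gamma+1\}$. Define

$$\nu_F(z)=\max_i\ \min(z_i,1-z_i)\,|\partial_iF(z)|,\qquad \operatorname{Crit}F=F(\{\nu_F=0\}).$$

We have $\nu_F(z)=0$ exactly when $z$ is a vertex, or a critical point of $F$ restricted to the open face of $\Omega$ containing $z$. By (T3), $\operatorname{Crit}F$ is a compact null set when $F\in C^\beta$ with $\beta>d$, and it is finite when $F$ is a polynomial.

For $\beta>1$, $L\ge1$ and a compact interval $I$, let

$$\mathcal R=\big\{F\in\mathcal B_L^\beta:\ \nu_F(z)\ge1/L\text{ whenever }\operatorname{dist}(F(z),I)\le1/L\big\}.$$

For an integer $M\ge1$, fix $\Theta\in C_c^\infty((-1,1))$ with integral one and vanishing moments of orders $1,\dots,M-1$. Then $\Phi(u)=2\Theta(2u)-\Theta(u)$ is nonzero and has vanishing moments of orders $0,\dots,M-1$. With $\Phi_h=h^{-1}\Phi(\cdot/h)$, define $A_F:L^2(\Omega)\to L^2(I)$ by

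$$A_Ff(t)=\int_\Omega\Phi_h(t-F(z))f(z)\,dz=(\Phi_h*F_\#f)(t).$$

### A.2.1. Deterministic Estimates

**Lemma A.1.** *Let $F\in\mathcal R$ and $t\in I$.*

*(i) For all $u>0$, the set $\{|F-t|\le u\}$ has volume at most $Cu$.*

*(ii) If $h$ is small, $h\le\lambda\le1$, and the derivatives of $f$ of each order $m\le M$ are bounded by $\lambda^{-m}$, then $|A_Ff(t)|\le C(h^{\beta-1}+(h/\lambda)^M)$.*

*Proof.* Cover $\Omega$ by finitely many open cubes $U$ of a small side depending only on $L,\beta,d$, and fix a subordinate smooth partition of unity $\zeta_U$. Suppose $U$ contains a point $z\in\Omega$ with $|F(z)-t|\le1/L$. Then some $i$ satisfies $|\partial_iF(z)|\ge2/L$ and $\min(z_i,1-z_i)\ge L^{-2}$. Since $U$ is small, $|\partial_iF|\ge1/L$ on $U\cap\Omega$, and every segment of $U$ parallel to $e_i$ lies entirely inside or entirely outside $\Omega$. Fubini's theorem gives (i) for $u\le1/L$. For larger $u$ it is trivial.

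On each such segment in $\Omega$, $F$ has an inverse $g$ with bounded $C^\beta$ norm. Let $\tilde f$ be the restriction of $\zeta_Uf$ to the segment, extended by zero. The cutoff $\zeta_U$ vanishes near the ends of the segment. Hence, for small $h$, either the segment contributes nothing to $A_Ff(t)$, or $g$ is defined on $[t-h,t+h]$ and the contribution is

$$\pm\int\Phi_h(t-u)\,\tilde f(g(u))\,g'(u)\,du.$$

Let $P$ be the Taylor polynomial of $g$ at $t$ of degree $\lceil\beta\rceil-1$. On $[t-h,t+h]$ we have $|g-P|\le Ch^\beta$ and $|g'-P'|\le Ch^{\beta-1}$. Replacing $g$ by $P$ therefore costs at most $C(h^\beta/\lambda+h^{\beta-1})\le Ch^{\beta-1}$. The $M$-th derivative of $\tilde f(P)P'$ is at most $C\lambda^{-M}$, so the vanishing moments bound the remaining integral by $C(h/\lambda)^M$. Integrate over the segments and sum over $U$. □

Let $h=2^{-j}$ and $\epsilon\in(0,1)$. Let $p_y^{\rm hi}$ be the sum of the terms of (1) of levels $l\ge(1-\epsilon)j$, and let $p_y^{\rm lo}=p_y-p_y^{\rm hi}$. Apply Lemma A.1(ii) to $b_y$ with $\lambda=1$, and to each level $l<(1-\epsilon)j$ with $\lambda=2^{-l}$. In all these cases $h/\lambda\le h^\epsilon$, and the amplitudes $2^{-l\alpha}$ are summable. So if $\epsilon M\ge\beta-1$,

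$$\sup_{F\in\mathcal R}\ \sup_{t\in I}|A_Fp_y^{\rm lo}(t)|\le Ch^{\beta-1}.\tag{5}$$

Cubes of one level have disjoint interiors, so the map from the level-$l$ coefficients to $L^2(\Omega)$ has norm at most $C2^{-l(\alpha+d/2)}$. Since $\alpha+d/2=\gamma+\frac12$, we can write $p_y^{\rm hi}=S\xi_y$ with

$$\|S\|_{\ell^2\to L^2(\Omega)}\le Ch^{(1-\epsilon)(\gamma+1/2)}.\tag{6}$$

### A.2.2. Uniform Separation

Fix $\beta>\beta^*$, $I$, $L$ and a dyadic cube $B$. Let $\mathcal W$ be the set of tuples $(F,G,v,v')\in\mathcal R^2\times([-1,1]^k)^2$ such that

- $\|v\|_\infty\ge1/L$;
- the $1/L$-neighborhood of $F(B)$ is contained in $I$;
- $\operatorname{dist}(G(B),I)\ge1/L$.

**Proposition A.2.** *Almost surely, no tuple in $\mathcal W$ satisfies $F_\#p_v=G_\#p_{v'}$.*

*Proof.* Since $\beta>d$, we can choose $\epsilon'>0$ with $(1+\epsilon')d/\beta<1$. Next choose $\epsilon\in(0,1)$ with $\epsilon(\gamma+\frac12)<\epsilon'$, and then $M\ge(\beta-1)/\epsilon$. Unmarked norms are those of $L^2(I)$, and $h=2^{-j}\to0$.

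**Step 1: a lower bound for one tuple.** Fix a tuple in $\mathcal W$ and a class $y$ with $|v_y|\ge1/L$. Condition on all variables except the $\xi_{y,Q,i}$ with $Q\in\mathcal D_j$ and $Q\subset B$. For these cubes $A_G\psi_{Q,i}=0$, because $G(B)$ is far from $I$. Thus

$$A_Fp_v^{\rm hi}-A_Gp_{v'}^{\rm hi}=x+H\xi,$$

where $x$ is fixed and $H$ has columns $\tau v_yh^\alpha A_F\psi_{Q,i}$. By Lemma A.1(i) and Schur's test, $\|A_F\|_{op}\le C$. Hence $\|H\|_{op}\le Ch^{\gamma+1/2}$.

Put $a=\nabla F(z_Q)$. Rescaling $Q$ and integrating by parts gives, uniformly in $F$, $Q$ and $u$,

$$A_F\psi_{Q,i}\big(F(z_Q)+hu\big)=h^{d-1}\big(a_i\Psi_a(u)+o(1)\big),\qquad \Psi_a(u)=\int\Phi'(u-a\cdot z)\rho(z)\,dz.$$

The Fourier transform of $\Psi_a$ is a product of two nonzero entire functions, so $\Psi_a\ne0$. The vector $a$ lies in the compact set $\{2/L\le\|a\|_\infty\le L\}$, so by continuity $\|a\|_2\|\Psi_a\|_{L^2(\mathbb R)}\ge c$. Also, $\Psi_a$ is supported in $|u|\le C$, and the corresponding points $F(z_Q)+hu$ lie in $I$. Therefore $\sum_i\|A_F\psi_{Q,i}\|^2\ge ch^{2d-1}$.

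Summing over the $|B|h^{-d}$ cubes gives $\|H\|_{HS}\ge ch^\gamma$. By (T2), with $u$ a small multiple of $h^{-1/2}$,

$$\mathbb P\big(\|A_Fp_v^{\rm hi}-A_Gp_{v'}^{\rm hi}\|\le c_1h^\gamma\big)\le e^{-c/h}.\tag{7}$$

**Step 2: nearby functions.** Let $F,\tilde F\in\mathcal R$ with $\|F-\tilde F\|_\infty\le\eta$. The kernel of $A_F-A_{\tilde F}$ is bounded by $C\eta/h^2$, and it vanishes unless $t$ is within $h$ of $F(z)$ or $\tilde F(z)$. Hence its Hilbert–Schmidt norm is at most $C(\eta/h)h^{-1/2}$. By Lemma A.1(i) and Schur's test, its operator norm is at most $C\eta/h$. By (6) and (T2), with probability at least $1-e^{-u^2}$,

$$\|(A_F-A_{\tilde F})p_y^{\rm hi}\|\le C\,\frac\eta h\,(h^{-1/2}+u)\,h^{(1-\epsilon)(\gamma+1/2)}.\tag{8}$$

For $m\ge0$, let $\mathcal N_m\subset\mathcal R$ be an $\eta_m$-net from (T1), where $\eta_m=2^{-m}h^{1+\epsilon'}$. By the choice of $\epsilon'$, $\log|\mathcal N_m|\le2^m\cdot o(1/h)$, uniformly in $m$. Apply (8) with $u^2=2^m/h$ to every class and every pair in $\mathcal N_m\cup\mathcal N_{m+1}$ at distance at most $3\eta_m$. The total failure probability, summed over $m$, tends to zero. The bound obtained at stage $m$ is

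$$C\,2^{-m/2}\,h^{\gamma+\epsilon'-\epsilon(\gamma+1/2)}.$$

The map $F\mapsto A_Fp_y^{\rm hi}$ is continuous in the sup norm, so we may sum these bounds along the nearest net points of any two functions. With probability tending to one,

$$\sup\big\{\|(A_F-A_{\tilde F})p_y^{\rm hi}\|:\ y\in\mathcal Y,\ F,\tilde F\in\mathcal R,\ \|F-\tilde F\|_\infty\le\eta_0\big\}=o(h^\gamma).\tag{9}$$

**Step 3: all tuples.** Take a net inside $\mathcal W$ with precision $\eta_0$ in $F,G$ and $h^{\gamma+1}$ in $v,v'$. Its log-cardinality is $o(1/h)$. So, with probability tending to one, the event in (7) occurs at no net point.

Moving from a net point to a nearby tuple changes the norm in (7) by $o(h^\gamma)$, by (9) and the bound $\|A_Fp_y^{\rm hi}\|\le C$. Adding the low levels also changes it by $o(h^\gamma)$, by (5) and $\beta-1>\gamma$. Hence, with probability tending to one,

$$\inf_{\mathcal W}\|A_Fp_v-A_Gp_{v'}\|\ge c_1h^\gamma/2.$$

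If $F_\#p_v=G_\#p_{v'}$ for some tuple, this infimum is zero for every $h$. That event therefore has probability zero. □

### A.2.3. Completing the Proof

Almost surely, Proposition A.2 holds for all rational $\beta>\beta^*$, rational intervals $I$, integers $L$ and dyadic cubes $B$. Rational $\beta$ suffice because the spaces $C^\beta$ are nested. Suppose that $F_\#p_q=G_\#p_{q'}$, and let $\Sigma=\operatorname{Crit}F\cup\operatorname{Crit}G$, a compact null set.

Assume $F\ne G$. The two functions have the same range, namely the support of their common law, so $F-G$ is not constant. Since $(F-G)^3$ is not constant either, there is an interior point where $F\neq G$ and $\nabla F\ne\nabla G$. After exchanging $(F,q)$ and $(G,q')$ if necessary, $\nabla F\ne0$ there. The image under $F$ of any neighborhood of this point contains an interval. We can therefore find $z_0$ with $F(z_0)\ne G(z_0)$ and $F(z_0)\notin\Sigma$.

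Choose a rational interval $I$ that contains $F(z_0)$ in its interior and avoids $\Sigma\cup\{G(z_0)\}$. Choose a small dyadic cube $B\ni z_0$, and then a large $L$. By compactness $(F,G,q,q')\in\mathcal W$, a contradiction. Hence $F=G$.

Now suppose that $F$ is nonconstant and $q\ne q'$, so that $F_\#p_{q-q'}=0$. Choose $z_0$ with $F(z_0)\notin\operatorname{Crit}F$, and choose $I$ and $B$ around $F(z_0)$ and $z_0$ with $I\cap\operatorname{Crit}F=\emptyset$. Let $G_0$ be a constant outside $I$. Then $(F,G_0,q-q',0)\in\mathcal W$ for large $L$, again a contradiction. □

## A.3. Proof of Theorem 4.1(b)

Write $P=p_q\,dz$ and $P'=p_{q'}\,dz$, and let $\mu=f_\#P=g_\#P'$. The densities are bounded below, so it suffices to achieve errors $C\epsilon$ in $L^1(P)$ and $L^1(P')$. At least one of the following two cases applies.

### A.3.1. The Case $\beta<\gamma+1$

**Lemma A.3.** *Let $f_1$ be a nonconstant polynomial. Almost surely, outside $\operatorname{Crit}f_1$ the measure $(f_1)_\#p_y$ has a density that is locally $C^\sigma$ for every $\sigma<\gamma$.*

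*Proof.* Fix a compact rational interval $I$ avoiding $\operatorname{Crit}f_1$. Then $f_1\in\mathcal R$ for smoothness $\gamma+2$ and some $L$. Given $0<\sigma<\sigma'<\gamma$, choose $\epsilon$ with $\gamma-\epsilon(\gamma+\frac12)>\sigma'$, and take $M\ge(\gamma+1)/\epsilon$.

By (5), $|A_{f_1}p_y^{\rm lo}|\le Ch^{\gamma+1}$ on $I$. By (6) and Lemma A.1(i), $A_{f_1}p_y^{\rm hi}(t)$ is a linear form in $\xi$ whose coefficient vector has norm at most

$$\|S\|\,\|\Phi_h(t-f_1)\|_{L^2(\Omega)}\le Ch^{\gamma-\epsilon(\gamma+1/2)}.$$

It is also $Ch^{-2}$-Lipschitz in $t$. Apply Hoeffding's inequality on a grid of mesh $h^{\gamma+2}$, and then the Borel–Cantelli lemma. Almost surely, $\sup_I|A_{f_1}p_y|=O(h^{\sigma'})$ along dyadic $h$. The same argument with $\Phi^{(m)}$ in place of $\Phi$ bounds the $m$-th derivative by $O(h^{\sigma'-m})$.

Interpolation gives $\|A_{f_1}p_y\|_{C^\sigma(I)}=O(h^{\sigma'-\sigma})$, which is summable over dyadic $h$. Since $\Phi_h=\Theta_{h/2}-\Theta_h$, the mollifications $\Theta_h*(f_1)_\#p_y$ converge in $C^\sigma(I)$. □

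Almost surely, the lemma holds for all classes and all nonconstant polynomials with rational coefficients. Choose such polynomials $f_1,g_1$ within $\epsilon$ of $f,g$ in $L^1(P),L^1(P')$. Let $U$ and $U'$ be the distribution functions of $(f_1)_\#P$ and $(g_1)_\#P'$. They are continuous, and they are locally $C^\beta$ outside the finite sets $\operatorname{Crit}f_1$ and $\operatorname{Crit}g_1$. The variables $U\circ f_1$ and $U'\circ g_1$ are uniform on $[0,1]$ under $P$ and $P'$ respectively.

Let $R$ be the quantile function of $\mu$. Choose a smooth $\chi$ within $\epsilon$ of $R$ in $L^1[0,1]$ that is constant near each point of the finite set $U(\operatorname{Crit}f_1)\cup U'(\operatorname{Crit}g_1)$. Put

$$F=\chi\circ U\circ f_1,\qquad G=\chi\circ U'\circ g_1.$$

Both functions belong to $C^\beta$, and both have the law of $\chi$ applied to a uniform variable.

Let $R_1$ be the quantile function of $(f_1)_\#P$. Then $f_1=R_1\circ U\circ f_1$ almost everywhere, and $\|R_1-R\|_{L^1}\le\epsilon$ by (T4). Hence $\|F-f\|_{L^1(P)}\le3\epsilon$. The same argument applies to $G$. □

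### A.3.2. The Case $\beta<d$

This case is deterministic and works for any two bounded densities. We construct functions whose law can be prescribed on a Cantor set of almost full measure. We then use this freedom to compensate for their laws on the complement.

**The Cantor set.** Let $\epsilon<1/4$. For $Q\in\mathcal D_j$ with $j\ge2$, let $Q^\circ$ be the concentric cube of side $(1-j^{-2})2^{-j}$. Let $\chi_Q$ be a smooth cutoff with values in $[0,1]$, supported in the interior of $Q$, equal to one on $Q^\circ$, and with $m$-th derivatives $O((j^22^j)^m)$. Choose $J$ so large that

- the set $E=\bigcap_{j\ge J}\bigcup_{Q\in\mathcal D_j}Q^\circ$ satisfies $P(E^c),P'(E^c)\le\epsilon$;
- $f,g$ are within $\epsilon$, in $L^1(P),L^1(P')$, of functions $f_1,g_1$ that are constant on the interior of each cube of $\mathcal D_J$.

Order $\mathcal D_J$ by increasing value of $f_1$, and order all finer cubes lexicographically. For a cube $Q$ of level at least $J$, let $\pi_Q$ be the $P$-mass of the part of $E$ lying in cubes of the same level that precede $Q$.

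At each level $j$, the intervals $[\pi_Q,\pi_Q+P(E\cap Q)]$ tile $[0,P(E)]$ and have length at most $C2^{-jd}$. They are nested in the same way as the cubes. For $z\in E$, let $\Pi(z)$ be the limit of $\pi_Q$ over the cubes containing $z$. Then $\Pi$ maps $P|_E$ to Lebesgue measure on $[0,P(E)]$.

**Prescribing the law on $E$.** Let $\mathcal K$ be the set of nondecreasing $(2/\epsilon)$-Lipschitz maps $R:[0,P(E)]\to[0,1]$. It is convex and compact in the sup norm. Writing $\hat Q$ for the parent of $Q$, define

$$F_R=\sum_{Q\in\mathcal D_J}R(\pi_Q)\chi_Q+\sum_{j>J}\sum_{Q\in\mathcal D_j}\big(R(\pi_Q)-R(\pi_{\hat Q})\big)\chi_Q.$$

Level $j>J$ has $C^\beta$ norm at most $C\epsilon^{-1}2^{-jd}(j^22^j)^\beta$, which is summable because $\beta<d$. Thus $F_R\in C^\beta$, and $R\mapsto F_R$ is continuous in the sup norm. The coefficients are nonnegative and telescope along nested cubes. Hence $0\le F_R\le1$ on $\Omega$, and $F_R=R\circ\Pi$ on $E$. In particular, $(F_R)_\#(P|_E)$ has quantile function $R$.

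Define $\mathcal K'$ and $G_{R'}$ in the same way from $P'$ and $g_1$.

**A fixed point.** Put

$$\bar\mu=\big(1-P(E^c)-P'(E^c)\big)\big((1-\epsilon)\mu+\epsilon\,\mathrm{Leb}_{[0,1]}\big).$$

Map $(R,R')\in\mathcal K\times\mathcal K'$ to the pair of quantile functions of

$$\bar\mu+(G_{R'})_\#(P'|_{E^c})\qquad\text{and}\qquad\bar\mu+(F_R)_\#(P|_{E^c}).$$

These are measures on $[0,1]$ with masses $P(E)$ and $P'(E)$, and both dominate $(\epsilon/2)\mathrm{Leb}_{[0,1]}$. So the image lies in $\mathcal K\times\mathcal K'$. The map is continuous by (T4), since $L^1$ convergence implies uniform convergence for uniformly Lipschitz functions.

By Schauder's theorem there is a fixed point. For the corresponding $F=F_R$ and $G=G_{R'}$,

$$F_\#P=\bar\mu+G_\#(P'|_{E^c})+F_\#(P|_{E^c})=G_\#P'.$$

**Approximation.** On $E$, $f_1(z)<f_1(z')$ implies $F(z)\le F(z')$. By (T4), $\int_E|F-f_1|\,dP$ equals the $W_1$ distance between $F_\#(P|_E)$ and $(f_1)_\#(P|_E)$. The second measure is within $\epsilon$ of $f_\#(P|_E)$ in $W_1$. Both $F_\#(P|_E)$ and $f_\#(P|_E)$ live on $[0,1]$ and are within $C\epsilon$ of $\mu$ in total variation. Since $P(E^c)\le\epsilon$, we obtain $\|F-f\|_{L^1(P)}\le C\epsilon$ with an absolute constant. The same argument applies to $G$. □

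### A.3.3. Proof of Corollary 4.2

For (i), apply Theorem 4.1(b) to indicators of sets of mass $\frac12$ under $p_q$ and $p_{q'}$. Use the resulting $F$ and $G$ as the two target sensors.

For (ii), let $A$ be the set where the given rule predicts class 1, and take $f=\mathbf 1_A$ and $g=1-f$. If $F,G$ approximate $f,g$ closely enough, thresholding the feature at $\frac12$ has error at most $e+\epsilon$ for sensor $F$. The opposite rule has error at most $e+\epsilon$ for sensor $G$. The training data and a fresh target feature have the same joint law in both problems. The learner disagrees with one of the two opposite rules with probability at least $\frac12$, so its error in the corresponding problem is at least $\frac12-e-\epsilon$. □

## A.4. Proof of Theorem 4.3

For a tuple $\omega=(F,G,q,q')$ with $F,G$ Lipschitz, put

$$D(\omega)=W_1(F_\#p_q,G_\#p_{q'}),\qquad u_y=q_yF-q'_yG,\qquad\Gamma(\omega)=\max_{y,i}\|\partial_iu_y\|_\infty.$$

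Both $D$ and $\Gamma$ are unchanged when $(F,q)$ and $(G,q')$ are exchanged.

We have $F-G=\sum_yu_y$ and $(q_y-q'_y)F=u_y-q'_y(F-G)$. These identities give $\operatorname{osc}(F-G)\le dk\Gamma$ and $\operatorname{osc}(F)\|q-q'\|_1\le2dk\Gamma$. Comparing means gives $|\int(F-G)p_{q'}|\le D+\operatorname{osc}(F)\|q-q'\|_1$. Therefore

$$\|F-G\|_\infty+\operatorname{osc}(F)\|q-q'\|_1\le D+5dk\,\Gamma.\tag{10}$$

It remains to bound $\Gamma$ in terms of $D$.

### A.4.1. An Anti-Concentration Lemma

For $Q\in\mathcal D_j$ and $h=2^{-j}$, write $\langle f\rangle_Q=\int f(z_Q+hz)\rho(z)\,dz$. For Lipschitz $u$, integration by parts gives

$$\int u\,\psi_{Q,i}=-h^{d+1}\langle\partial_iu\rangle_Q.\tag{11}$$

Call $\mathcal Q\subset\mathcal D_j$ a *$\delta$-ladder* for $\omega$ if, for some $a>0$,

1. for every $Q\in\mathcal Q$, the intervals $F(Q)$ and $G(Q)$ have length at most $ah$;
2. the intervals $F(Q)$, $Q\in\mathcal Q$, are at mutual distance at least $ah$;
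3. for every $Q\in\mathcal Q$, $\max_i|\langle\partial_iF\rangle_Q|\ge\delta$ and $\max_{y,i}|\langle\partial_iu_y\rangle_Q|\ge\delta$.

This property does not depend on $\xi$.

**Lemma A.4.** *Let $\mathcal F$ be a bounded class of Lipschitz functions with sup-norm $\eta$-nets of log-cardinality $O(\eta^{-\kappa})$, where $\kappa>0$. Suppose that*

$$\eta:=\frac{\tau}{34e^2k}\,N\delta h^{\alpha+d+1}\le1.$$

*Outside an event of probability at most $\exp(C\eta^{-\kappa}-N/17)$, every $\omega\in\mathcal F^2\times\Delta_k^2$ that has a $\delta$-ladder of $N$ cubes of side $h$ satisfies $D(\omega)>\eta$.*

*Proof.* Fix one tuple and its ladder. Let $J_Q=F(Q)\cup G(Q)$ if these two intervals meet, and let $J_Q=F(Q)$ otherwise. Define

$$\varphi_Q(t)=|J_Q\cap(-\infty,t]|,\qquad V_Q=\int\varphi_Q(F)\,p_q-\int\varphi_Q(G)\,p_{q'}.$$

The function $\varphi_Q$ has slope one on $J_Q$ and is constant on each side of it. By (11), the coefficient of $\xi_{y,Q,i}$ in $V_Q$ is $-\tau h^{\alpha+d+1}\langle\partial_iu_y\rangle_Q$ in the first case and $-\tau h^{\alpha+d+1}q_y\langle\partial_iF\rangle_Q$ in the second. Some $q_y$ is at least $1/k$. So in both cases one of these variables, call it $\xi_Q$, has a coefficient of modulus at least $\sigma:=\tau\delta h^{\alpha+d+1}/k$.

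Join distinct cubes $Q,Q'$ by an edge if $J_Q$ meets $F(Q')\cup G(Q')$, or vice versa. If $J_Q$ meets a given interval of length at most $ah$, then $F(Q)$ meets its $ah$-neighborhood. By condition 2, this happens for at most four cubes $Q$. The graph thus has at most $8N$ edges. By Turán's theorem it has an independent set $\mathcal Q'$ of size $N'\ge N/17$.

The intervals $J_Q$, $Q\in\mathcal Q'$, are disjoint, so every sum $\sum_{\mathcal Q'}\pm\varphi_Q$ is 1-Lipschitz. Hence $D\ge\sum_{\mathcal Q'}|V_Q|$.

For distinct $Q,Q'\in\mathcal Q'$, both $\varphi_Q(F)$ and $\varphi_Q(G)$ are constant on $Q'$, so $V_Q$ does not depend on $\xi_{Q'}$. Conditionally on all variables other than $(\xi_Q)_{Q\in\mathcal Q'}$, the $V_Q$ are therefore independent, with densities at most $1/(2\sigma)$. The $\ell^1$ ball of radius $2\eta$ in $\mathbb R^{N'}$ has volume $(4\eta)^{N'}/N'!$. It follows that

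$$\mathbb P(D\le2\eta)\le\Big(\frac{2e\eta}{\sigma N'}\Big)^{N'}\le e^{-N/17}.$$

Finally, $D$ is Lipschitz in $\omega$, uniformly in $\xi$, for the sup norm on $F,G$ and the $\ell^1$ norm on $q,q'$. A union bound over a $c\eta$-net inside the set of tuples having such a ladder proves the lemma. □

### A.4.2. Completing the Proof

By homogeneity we may take $L=1$. Define $\lambda$ by

$$\frac1\theta=\frac{\beta+\alpha+d}{\beta-1}+\lambda(\alpha+d).$$

The hypothesis $\theta<\theta_\beta$ is equivalent to $\lambda>d/(\beta\theta)$. Let $\delta$ be a small dyadic number, put $r=\delta^{1/(\beta-1)}$, and suppose that $\delta\le\Gamma(\omega)\le2\delta$.

We use the following observation twice. Suppose $\|f\|_{C^{\beta-1}}\le2$, the cube $B\subset\Omega$ has side at most $r$, and $\|f\|_{L^\infty(B)}\ge\delta/4$. Then $|f|\ge\frac12\|f\|_{L^\infty(B)}$ on a subcube of $B$ of comparable side. To see this, rescale $B$ to the unit cube and divide $f$ by $\|f\|_{L^\infty(B)}$. The resulting function has sup norm one and top-order Hölder seminorm at most $8$. By interpolation it has bounded $C^{\beta-1}$ norm, and hence a uniform modulus of continuity.

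Choose $y,i$ attaining $\Gamma$. Apply the observation to $\partial_iu_y$ on a cube of side $r$ containing a point where its modulus is largest. We obtain a cube $B_1$ of side at least $cr$ on which $|\partial_iu_y|\ge\delta/2$.

Let $A$ be the largest sup norm on $B_1$ of a first partial derivative of $F$ or $G$. Then $A\ge\delta/4$, and by symmetry we may assume that it is attained by $\partial_lF$. A second application gives a cube $B_2\subset B_1$ of side at least $cr$ on which $|\partial_lF|\ge A/2$. Both $\partial_iu_y$ and $\partial_lF$ have constant sign on $B_2$.

Take a dyadic $h\in(r\delta^\lambda/2,\,r\delta^\lambda]$. In a row of dyadic cubes of side $h$ inside $B_2$ and parallel to $e_l$, keep every $6d$-th cube. With $a=dA$, the functions $F,G$ oscillate by at most $ah$ on each cube. The values of $F$ at the corners of consecutive retained cubes change monotonically, by at least $3ah$. So we obtain a $(\delta/8)$-ladder of $N=\lceil c\delta^{-\lambda}\rceil$ cubes.

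For these parameters, Lemma A.4 has $\eta\asymp\delta^{1/\theta}$, and $\kappa=d/\beta$ by (T1). Its failure probability is at most

$$\exp\big(C\delta^{-d/(\beta\theta)}-c\delta^{-\lambda}\big)\le\exp(-c'\delta^{-\lambda})$$

for small $\delta$. Summing over dyadic $\delta$ gives a random $\delta_0\in(0,1]$, with $\mathbb P(\delta_0<\delta)\le C\exp(-c\delta^{-\lambda})$, such that $D\ge c\Gamma^{1/\theta}$ whenever $\Gamma\le\delta_0$.

If $\Gamma>\delta_0$, multiply $F$ and $G$ by $\delta_0/\Gamma$. This does not increase $D$, so $D\ge c\delta_0^{1/\theta}$. Since $\Gamma\le2$, in all cases $\Gamma\le C\delta_0^{-1}D^\theta$. Together with (10) and $D\le2$, this proves (2) with $K=C/\delta_0$. □

## A.5. Proof of Theorem 4.4

We may assume that $\kappa>0$ and that the classes in the union are increasing. If $D(\omega)=\Gamma(\omega)=0$, then (10) gives the required conclusion. It suffices to show that, almost surely, $\Gamma(\omega)>0$ implies $D(\omega)>0$ for all $\omega\in\mathcal F^2\times\Delta_k^2$.

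Let $\Gamma(\omega)>0$. After exchanging the two sides if necessary, there is a class $y$ such that $\nabla F\ne0$ and $\nabla u_y\ne0$ on a set of positive measure. At almost every $z$, the averages $\langle\nabla F\rangle_Q$ and $\langle\nabla u_y\rangle_Q$ over the dyadic cubes containing $z$ converge to $\nabla F(z)$ and $\nabla u_y(z)$. Hence there are an integer $m$ and a compact subset $E$ of positive measure such that condition 3 holds, with $\delta=1/m$, for every cube of level at least $m$ that meets $E$.

Since $\int_E|\nabla F|>0$, the coarea formula gives $|F(E)|>0$. Let $a=\sqrt d\max\{\operatorname{Lip}F,\operatorname{Lip}G\}$. A maximal $3ah$-separated subset of $F(E)$ has at least $|F(E)|/(6ah)$ points. For each such point, choose a dyadic cube of side $h$ containing a preimage in $E$. These cubes form a ladder. After enlarging $m$, the tuple thus has a $(1/m)$-ladder of $\lceil2^j/m\rceil$ cubes at every level $j\ge m$.

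Fix $m$ and one class of the union. By Lemma A.4, the probability that some tuple with this property has $D=0$ is at most

$$\exp\big(Ch^{-\kappa(\alpha+d)}-c/h\big)$$

for every small dyadic $h$. This tends to zero because $\kappa(\alpha+d)<1$. A countable union proves the first claim.

For the second claim, fix the architecture, a bound on the network weights, and a bound on the $C^\beta$ norm of the sensor. The composite is a Lipschitz function on $\Omega$. In the sup norm, it depends in a Lipschitz way on the weights and on the sensor. By (T1), this class has nets of log-cardinality $O(\eta^{-d/\beta})$, and $d/\beta<1/(\alpha+d)$. Countably many such classes cover all composites. □

## A.6. Proofs of Theorem 5.1 and Corollary 5.2

Consider the functions $\varphi\circ F$, where $F\in\mathcal B_1^\beta$ and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. They are bounded by one. By (T1), they have $\eta$-nets of log-cardinality $C(\eta^{-1}+\eta^{-d/\beta})\le C'/\eta$ for $\eta\le1$.

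Dudley's entropy bound and McDiarmid's inequality bound their uniform empirical deviation by $C\sqrt{\log(4k/\delta)/n}$ on all $k+1$ samples, with probability at least $1-\delta/2$. By (T4) and scaling, on this event

$$\Big|\hat D-\max_{i\le r}W_1\big((F_i)_\#p_q,(G_i)_\#p_{q^*}\big)\Big|\le\varepsilon_n\tag{12}$$

for all encoder pairs and all $q$. Apply (2) to each coordinate, and note that $\max_i\operatorname{osc}F_i\ge\hat o$. This gives the first two claims of Theorem 5.1.

Let $R_s(q,\mathbf h\circ\mathbf T_s)=\sum_yq_y\int\ell(\mathbf h(F),y)\,p_y$. Since $R_t(\mathbf h\circ\mathbf T_t)=\sum_yq_y^*\int\ell(\mathbf h(G),y)\,p_y$, we have

$$|R_t-R_s|\le\Lambda\max_i\|F_i-G_i\|_\infty+\|q-q^*\|_1\le(\Lambda+1/\hat o)\,\mathcal E.$$

The standard two-sided Rademacher bound, applied within each class, gives $|R_s-\hat R_s|\le2\mathfrak R+\sqrt{\log(4k/\delta)/(2n)}$ uniformly, with probability at least $1-\delta/2$. This proves (3).

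For Corollary 5.2, HFA and (12) show that $(\mathbf T_s^*,\mathbf T_t^*,q^*,\mathbf h)$ is feasible in (4) for every $\mathbf h$. Every feasible point has $\mathcal E\le KL^{1-\theta}(2\varepsilon_n)^\theta=O(n^{-\theta/2})$, which gives the bound on $\hat q$. For the risk bound, apply (3) to the minimizer and to this feasible point, and compare their empirical risks. □
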